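# ON THE SIZE OF MINTY EQUILIBRIA OF PSEUDOMONOTONE POLYNOMIAL MAPS WITH APPLICATIONS TO PSEUDOCONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the size of the solutions of the Minty variational inequality on $\mathbb R^n$ for pseudomonotone polynomial maps with integer coefficients. For fixed $n\ge 2$ and large degree $d$, the best bound by a power of the height has an exponent of exact order $d^{n-1}$. With degree and coefficient bit length polynomial in $n$, the unique solution may have norm at least $2^{2^n}$, whereas monotone maps obey a singly exponential bound. The examples come from rational functions $f$ without real poles such that $e^f$ is strictly convex. A sparse variant shows that the solution bound of Slot, Steurer and Wiedmer for convex polynomials does not extend to unconstrained pseudoconvex rational programs of unbounded degree.

*Key words and phrases:* Pseudomonotone map, Pseudoconvex function, Minty variational inequality, Fractional programming, Global minimum, Solution bound, Height.

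2020 *Mathematics Subject Classification.* 90C26, 90C32, 90C60, 47H05, 26B25.

## 1. INTRODUCTION

A basic question of generalized convexity is how much of convex programming survives when convexity is weakened. The optimality conditions survive very well. Hassouni and Jaddar [8] describe the minima of quasiconvex and pseudoconvex functions, under mild assumptions, as the Minty equilibria of a generalized monotone subdifferential. The ellipsoid method survives too: on a bounded set, the existence of a Minty equilibrium suffices to solve a Lipschitz variational inequality approximately in polynomial time [2].

On an unbounded set one must also know how far away the solution can be. Khachiyan's system $x_1\ge2$, $x_{i+1}\ge x_i^2$ shows that a chain of convex constraints can force doubly exponential solutions (see [10]). Upper bounds of this kind for quasiconvex polynomial integer programs are given in [5]. Recently Slot, Steurer and Wiedmer [11] proved that a single convex polynomial cannot behave in this way. If it is bounded below on a polyhedron, it has a minimizer whose norm has a logarithm polynomial in the length of the rational input. This gave the first polynomial-time algorithm for approximately minimizing convex polynomials.

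In this paper we ask whether such a bound holds for the problems of [8], in their most favorable setting. There are no constraints, and the map is polynomial and pseudomonotone on the whole space. The answer is negative when the degree is allowed to grow.

- For pseudomonotone integer maps of degree at most $d$ and height $H$ that have a Minty equilibrium, let $\gamma(n,d)$ be the best exponent in a bound $C(n,d)H^\gamma$ for the smallest one. There is an absolute constant $c$ such that
$$(d/n^c)^{n-1}\le\gamma(n,d)\le n(d+1)^{n-1}\qquad(n\ge2,\ d\ge n^c).$$
The upper bound comes from elimination theory, so in fixed dimension pseudomonotonicity does not improve its order.
- With degree and coefficient bit length polynomial in $n$, the unique equilibrium can have norm at least $2^{2^n}$. These examples may have exponentially many monomials. For monotone maps the bound is singly exponential in the same parameters, whatever the number of monomials.
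- In the sparse encoding of [11], the approximate minimizers of a pseudoconvex rational function on $\mathbb R^n$ can require a superpolynomial number of bits.

The construction starts from a convex function whose coefficients are rational numbers of enormous height. We replace each coefficient by a rational function of small height which agrees with it to high order along a suitable subspace. Away from that subspace, the function is almost insensitive to the coefficient. After a small correction, the exponential of the resulting function is strictly convex.

Section 2 contains notation and two elementary lemmas. In Section 3 we prove the perturbation result and construct the replacements for the coefficients. Section 4 gives the lower bounds in pseudoconvex programming and compares them with upper bounds for variational inequalities.

## 2. PRELIMINARIES

Throughout, $n\ge2$. We write $|x|$ for the Euclidean norm and $\|x\|$ for the maximum norm. The *height* $H(p)$ of a real polynomial is the sum of the absolute values of its coefficients, so that $H(pq)\le H(p)H(q)$. The height of a polynomial map is the largest height of its components. A *form* is a homogeneous polynomial.

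The letter $c$ denotes a positive absolute integer constant, which may change from line to line. We write $A\lesssim A'$ for $A\le n^cA'$.

A map $F:\mathbb R^n\to\mathbb R^n$ is *pseudomonotone* [9] if
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0 .$$
A differentiable function $f$ is *pseudoconvex* if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$. As in [8], a point $\bar x$ is a *Minty equilibrium* of $F$ if
$$\text{(D)}\qquad\langle F(x),x-\bar x\rangle\ge0\quad\text{for all }x\in\mathbb R^n .$$
The Minty equilibria of a continuous pseudomonotone map are exactly its zeros. Indeed, a zero satisfies (D) by definition. For the converse, take $x=\bar x+tv$ in (D) and let $t\downarrow0$.

Our examples will be $1$-convex in the sense of Avriel [3], that is, $e^f$ will be convex.

**Lemma 2.1.** *Let $f=p/q$, where $p,q$ are polynomials and $q>0$ on $\mathbb R^n$. Suppose that $e^f$ has a positive definite Hessian everywhere and that $f(x)\to+\infty$ as $|x|\to\infty$. Then $f$ is pseudoconvex and $F=q\nabla p-p\nabla q$ is pseudomonotone. Moreover, $f$ has a unique minimizer, which is the unique Minty equilibrium of $F$.*

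*Proof.* Both $\nabla f$ and $F=q^2\nabla f$ are positive multiples of the gradient of the strictly convex coercive function $e^f$. All the assertions follow. □

We fix the parameters
$$m=2n+2,\qquad r=17m,\qquad R=2mr+2,\qquad \delta=\frac1{24n^2(r+2)^3}.$$

Write $X=(x_0,x)\in\mathbb R^{n+1}$. A *triangular system* is a family of linear forms
$$u_0=x_0,\qquad u_j=x_j+\sum_{a>j}\lambda_{ja}x_a\quad(1\le j\le n),\qquad\text{where }\sum_{a>j}|\lambda_{ja}|\le\tfrac12 .$$
Thus $u_n=x_n$ and
$$\tfrac12\|X\|\le\max_j|u_j(X)|\le2\|X\| .\tag{2.1}$$
For $1\le j\le n$ we set
$$Y_j=\{X\ne0;\quad u_0(X)=\dots=u_{j-1}(X)=0\}.$$

**Definition 2.1.** Let $|\lambda|\le1$ and let $B\ge1$ be an integer. Let $\Theta=P/D$, where $P,D$ are integer forms in $X$ of the same degree and $D>0$ outside the origin. We call $\Theta$ a *$B$-approximant of $\lambda$ along $Y_j$* if:

- **(A1)** $\Theta$ and its partial derivatives of order at most $R$ are bounded by $B$ on $\{\|X\|=1\}$.
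- **(A2)** $\Theta-\lambda$ vanishes to order $R$ on $Y_j$, that is, together with all its derivatives of order less than $R$.

**Lemma 2.2.**

**i)** *Let $P,D$ be forms of degree $K\ge1$ with $D>0$ outside the origin and $H(P),H(D)\le A\min_{\|X\|=1}D$. Then $P/D$ satisfies (A1) for every $B\ge(2AKR)^{R+1}$.*

**ii)** *Let $\Theta$ be a $B$-approximant of $\lambda$ along $Y_j$. Suppose that $\|X\|\ge1$ and $|u_i(X)|\le\omega\|X\|$ for all $i<j$, where $\omega\le\frac14$. Then*
$$|\partial^\alpha(\Theta-\lambda)(X)|\le B(8n)^R\omega^{R-2}\qquad(|\alpha|\le2).$$

*Proof.* **i)** Write $\partial^\alpha(P/D)=P_\alpha/D^{|\alpha|+1}$. One more differentiation replaces $P_\alpha$ by $D\,\partial P_\alpha-(|\alpha|+1)P_\alpha\,\partial D$. This multiplies the height by at most $2K(|\alpha|+1)H(D)$, and the bound follows.

**ii)** By homogeneity we may assume $\|X\|=1$. Let $X'$ be obtained from $X$ by setting $u_0,\dots,u_{j-1}$ to zero and keeping the other $u_i$. By (2.1), $\|X-X'\|\le2\omega\le\frac12$. Hence $X'\in Y_j$, and the derivatives of order $R$ are bounded by $2^RB$ on the segment $[X',X]$. Taylor's formula at $X'$ gives the bound $2^RB(2(n+1)\omega)^{R-|\alpha|}$, which suffices. □

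## 3. PSEUDOCONVEX RATIONAL FUNCTIONS AND APPROXIMANTS OF SMALL HEIGHT

3.1. **A Model Function and Its Perturbations.** Let $\Lambda$ be a large integer and put $m_j=m-2j$, so that $m_n=2$. For $\xi\in\mathbb R^{n-1}$ and $x\in\mathbb R^n$, set
$$y_0=\Lambda^m,\qquad y_j=\xi_j^{m_j}\quad(1\le j<n),\qquad y_n=x_n^2,$$
$$T=\max_{0\le j<n}y_j,\qquad\sigma=\frac{\sum_{j=0}^{n-1}y_j^{r+2}}{\sum_{j=0}^{n-1}y_j^{r+1}},\qquad\tau=\delta\sigma,\qquad W=\sigma+y_n .$$
The Lehmer mean $\sigma$ is a rational substitute for $T$, and $T/n\le\sigma\le T$.

We also use the function
$$h(y,\tau)=y\chi^r,\qquad\text{where }\chi=\frac y{y+\tau}\quad(y\ge0,\ \tau>0).$$
It is jointly convex, being the perspective of $y\mapsto y^{r+1}$ composed with a linear map. Its derivatives are $h_y=(r+1)\chi^r-r\chi^{r+1}$ and $h_\tau=-r\chi^{r+1}$. With Bernoulli's inequality this gives
$$\chi^r\le h_y\le1,\qquad|h_\tau|\le r,\qquad\max(0,y-r\tau)\le h\le y.\tag{3.1}$$
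Write $\chi_j=y_j/(y_j+\tau)$. Then
$$y_j/T\le(1+\delta)\chi_j\quad(j<n),\qquad(1+\delta)^r\le2.\tag{3.2}$$

For $\eta\in\mathbb R$, define
$$G(\xi,\eta,x)=\sum_{j=1}^{n-1}h(y_j,\tau)+\eta\,h(y_n,\tau)-x_n+\frac{|x|^2}{W^2}.$$
Given a triangular system and $0<\varepsilon\le1$, our model function is
$$g(x)=G\big(u_1(x),\dots,u_{n-1}(x),\varepsilon,x\big).$$
In this subsection, a prime denotes differentiation along a line $x+tv$ at $t=0$.

**Lemma 3.1.** *Let $\Lambda\ge n^c$ with $c$ large enough, and put $Z=\max(\Lambda,\|x\|)$. Then, for all $x$ and $v$,*
$$g''+\tfrac12(g')^2\ge Z^{-5m}|v|^2 .$$
*Moreover $g(x)\ge-x_n$, $g(x)\to+\infty$ as $|x|\to\infty$, and $\min g\le1-1/(4\varepsilon)$.*

*Proof.* Put $\varepsilon_j=1$ for $j<n$ and $\varepsilon_n=\varepsilon$. Let
$$\Psi=\sum_{j=1}^n\varepsilon_jh(y_j,\tau),\qquad Q=\sum_{j=1}^n\varepsilon_jh_y(y_j,\tau)\,y_j''.$$
For $j\ge1$, $y_j$ is an even power of a linear form. Hence $y_j''\ge0$ and $(y_j')^2\le2y_jy_j''$. Put $z_j=y_j/T$ and $L=\sum_{j<n}z_j^r|y_j'|$. By (3.1), (3.2) and the Cauchy–Schwarz inequality,
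$$\sum_{j<n}z_j^ry_j''\le2Q,\qquad L^2\le4nTQ .$$

Let $N=\sum_{j<n}y_j^{r+1}$, so that $N\ge T^{r+1}$. Differentiating $\sigma N=\sum_{j<n}y_j^{r+2}$, we get
$$\sigma'N=\sum_{j<n}\varphi_jy_j',\qquad\sigma''N=\sum_{j<n}\big(\varphi_jy_j''+\psi_j(y_j')^2\big)-2\sigma'N',$$
where
$$\varphi_j=\big((r+2)y_j-(r+1)\sigma\big)y_j^r,\qquad\psi_j=(r+1)\big((r+2)y_j-r\sigma\big)y_j^{r-1}.$$
We have $|\varphi_j|\le(r+2)Ty_j^r$, $|\psi_j|\le(r+2)^2Ty_j^{r-1}$ and $|N'|/N\le(r+2)L/T$. Therefore
$$(\sigma')^2\le4n(r+2)^2TQ,\qquad|\sigma''|\le12n(r+2)^2Q.\tag{3.3}$$
The convexity of $h$ and the choice of $\delta$ now give
$$\Psi''\ge Q-nr\delta|\sigma''|\ge Q/2 .$$

Next,
$$\Big(\sum_j\varepsilon_jh_y(y_j,\tau)y_j'\Big)^2\le2n\max(T,y_n)\,Q,$$
so (3.3) yields $(\Psi')^2\lesssim WQ$. Set $g_0=\Psi-x_n$ and $Q_1=Q+v_n^2$. Since $v_n=\Psi'-g_0'$ and $W\ge1$, we obtain
$$Q_1\lesssim W\big(g_0''+\tfrac14(g_0')^2\big).\tag{3.4}$$

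It remains to add $\mu=|x|^2/W^2$. By (2.1) and (3.3),
$$|x|^2\lesssim W,\qquad(W')^2\lesssim WQ_1,\qquad|W''|\lesssim Q_1 .$$
In the formula
$$\mu''=\frac{2|v|^2}{W^2}-\frac{8\langle x,v\rangle W'}{W^3}+\frac{6|x|^2(W')^2}{W^4}-\frac{2|x|^2W''}{W^3},$$
the second term is at most $|v|^2/W^2+16|x|^2(W')^2/W^4$ in absolute value. Thus
$$\mu''\ge\frac{|v|^2-n^cQ_1}{W^2},\qquad(\mu')^2\lesssim\frac{|v|^2+Q_1}{W^3}.$$
Since $\frac12(g')^2\ge\frac14(g_0')^2-\frac12(\mu')^2$, inequality (3.4) gives, for some $A\lesssim1$,
$$g''+\tfrac12(g')^2\ge\frac{Q_1}{AW}-\frac{AQ_1}{W^2}+\frac{|v|^2}{W^2}-\frac{A|v|^2}{W^3}.$$
As $W\ge\Lambda/n$ is large, the right side is at least $|v|^2/(2W^2)$. Finally $W\le2(2Z)^m$, so $2W^2\le Z^{5m}$.

For the last assertions, note that $0\le\mu\le1$ and $\Psi\ge0$, so $g\ge-x_n$. By (3.1),
$$g\ge T/2-\Lambda^m+\varepsilon x_n^2-x_n,$$
which tends to $+\infty$. At the point where $u_1=\dots=u_{n-1}=0$ and $x_n=1/(2\varepsilon)$, we have $g\le\varepsilon x_n^2-x_n+1=1-1/(4\varepsilon)$. □

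Put $G_j=\partial G/\partial\xi_j$ for $1\le j<n$, and $G_n=\partial G/\partial\eta$. The next lemma says that $G$ hardly depends on its $j$-th argument when $\chi_j$ is small.

**Lemma 3.2.** *Let $Z\ge\Lambda\ge n^c$ with $c$ large enough. Suppose that all the arguments of $G$ are at most $Z^2$ in absolute value. Then $G_j$ and its partial derivatives of order at most $2$ are bounded by $Z^{8m}\chi_j^{r-2}$.*

*Proof.* A partial derivative of $h$ of order $k\le3$ is a combination, with coefficients of size $\lesssim1$, of the terms $\chi^{r+1-l}(y+\tau)^{1-k}$ with $0\le l\le k$. Since $\tau\ge1$, the derivatives of orders $1$ to $3$ at $(y_j,\tau)$ are $\lesssim\chi_j^{r-2}$ in absolute value. Also $h(y_n,\tau)\le Z^4\chi_n^{r-2}$.

The denominator of $\sigma$ is at least $T^{r+1}$, and $T\ge1$. By the quotient rule, the derivatives of $\sigma$ of orders $1$ to $3$ with respect to the $y_i$ are $\lesssim1$. The variable $y_j$ enters $\sigma$ only through $y_j^{r+1}$ and $y_j^{r+2}$. Hence the derivatives involving $y_j$ are $\lesssim(y_j/T)^{r-2}\le2\chi_j^{r-2}$.

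Expand a derivative of $G_j$ by the chain rule. There are $\lesssim1$ terms, and each contains one of the above factors carrying $\chi_j^{r-2}$. The other factors are:

- derivatives of $h$ and $\sigma$, and negative powers of $W$, all $\lesssim1$;
- $\eta$, $|x|^2$ or a derivative of $|x|^2$, all $\lesssim Z^4$;
- at most three derivatives of the powers $y_i$, each $\lesssim Z^{2m}$.

The sum is therefore $\lesssim Z^{6m+8}\chi_j^{r-2}$, which proves the lemma since $m\ge6$. □

We can now replace the coefficients of the model by approximants.

**Proposition 3.3.** *Consider a triangular system and $0<\varepsilon\le1$. Suppose that each $\lambda_{ja}$ has a $B$-approximant $\Theta_{ja}$ along $Y_j$, and that $\varepsilon$ has a $B$-approximant $\Theta$ along $Y_n$. Suppose that they have a common denominator $D$ of degree $K\ge1$, and that $D$ and the numerators have height at most $H$ and at most $s$ monomials each.*

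*Then there are $p,q\in\mathbb Z[x]$, with $q>0$ on $\mathbb R^n$, such that:*

**i)** *$p$ and $q$ have degree at most $n^cK$ and height at most $(H(2B)^K)^{n^c}$, and their number of monomials is bounded in terms of $n$ and $s$;*

**ii)** *$f=p/q$ satisfies the hypotheses of Lemma 2.1;*

**iii)** *every $x$ with $f(x)\le\min f+1$ satisfies $x_n\ge1/(4\varepsilon)-4$.*

*Proof.* Take $\Lambda=(2B)^{n^c}$, with $c$ large enough for the inequalities below. Put $X=(\Lambda,x)$ and $Z=\|X\|$. Define
$$U_j=x_j+\sum_{a>j}\Theta_{ja}(X)x_a\quad(1\le j<n),\qquad f(x)=G\big(U_1,\dots,U_{n-1},\Theta(X),x\big).$$
The function $G$ is a quotient of integer polynomials in $(\Lambda,\xi,\eta,x)$ of degree at most $n^c$ and height at most $2^{n^c}$, with a denominator that is positive for $\Lambda>0$. Substituting, and multiplying both polynomials by a power of $D$, we obtain $p$, $q$ and assertion **i)**.

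Let $E=f-g$. We claim that
$$|\partial^\alpha E(x)|\le Z^{-7m}\qquad(|\alpha|\le2).\tag{3.5}$$
Put $w_j=U_j-u_j$ for $1\le j<n$, and $w_n=\Theta(X)-\varepsilon$. For $0\le\theta\le1$, let
$$\pi_\theta(x)=(u_1+\theta w_1,\dots,u_{n-1}+\theta w_{n-1},\ \varepsilon+\theta w_n,\ x).$$
Then
$$E(x)=\sum_{j=1}^n\int_0^1w_j(x)\,G_j(\pi_\theta(x))\,d\theta.\tag{3.6}$$
By (A1), the $w_j$ and their derivatives of order at most $2$ are bounded by $4nBZ$. The components of $\pi_\theta$ and their derivatives of order at most $2$ are therefore bounded by $6nBZ\le Z^2$.

Fix $x$ and put $\omega=Z^{-1/(2m)}\le\frac14$. Let $i\in\{0,\dots,n\}$ be the least index with $|u_i(X)|\ge\omega Z$. It exists by (2.1). We distinguish two kinds of indices $j$.

*Case $1\le j\le i$.* Lemma 2.2 ii) applies, and $\omega^{R-2}=Z^{-r}$. Thus
$$|\partial^\alpha w_j(x)|\le2nZ\,B(8n)^RZ^{-r}\le Z^{2-r}\qquad(|\alpha|\le2).$$

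*Case $j>i$.* Here $i<n$. If $i\ge1$, the first case gives $|w_i|\le1$, and if $i=0$ the quantity $y_0$ is not perturbed. So at the point $\pi_\theta(x)$,
$$T\ge y_i\ge(\omega Z/2)^{m_i}\ge2^{-m}Z^{m_i-1/2}.$$
Since $m_j\le m_i-2$, we also have $y_j\le(6nB)^mZ^{m_i-2}$ there. Consequently
$$\chi_j\le\frac{y_j}\tau\le\frac n\delta(12nB)^mZ^{-3/2}\le Z^{-1}.$$
By Lemma 3.2, $G_j$ and its derivatives of order at most $2$ at $\pi_\theta(x)$ are bounded by $Z^{8m+2-r}$.

Now differentiate (3.6) at most twice. We get $\lesssim1$ terms. Each is the product of a derivative of $w_j$, a derivative of $G_j$ (both possibly of order $0$), and at most two derivatives of components of $\pi_\theta$. In either case, Lemma 3.2 and the estimates above bound such a term by $Z^{8m+8-r}$. Since $r=17m$, (3.5) follows.

By (3.5), $|E'|\le Z^{-6m}|v|$ and $|E''|\le Z^{-6m}|v|^2$. Lemma 3.1 gives, for $v\ne0$,
$$e^{-f}(e^f)''=f''+(f')^2\ge g''+\tfrac12(g')^2-|E''|-(E')^2\ge(Z^{-5m}-2Z^{-6m})|v|^2>0 .$$
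As $|f-g|\le1$, the function $f$ tends to $+\infty$ at infinity. This proves **ii)**. For the same reason $f(x)\ge-x_n-1$ and $\min f\le2-1/(4\varepsilon)$, which proves **iii)**. □

3.2. **Construction of Approximants.** The heights of the numbers $\lambda_{ja}$ and $\varepsilon$ do not appear in Proposition 3.3 i). We now show that they can be far larger than the heights of their approximants. The rounding in the next proof proceeds along a chain of subspaces, as in Babai's nearest plane method [4].

**Proposition 3.4.** *Let $\kappa\ge2$ and $b\ge8$ be integers, and let $\varepsilon=b^{-n\kappa^{n-1}}$. There is a triangular system for which the hypotheses of Proposition 3.3 hold, for some $s$, with*
$$K=10n\kappa R,\qquad H\le(b\kappa)^{n^c},\qquad B\le\kappa^{n^c}.$$

*Proof.* Put $b_j=b^{\kappa^{j-1}}$ and $N_j=b_j^n$. Then $N_j$ divides $N_{j+1}$, and $\varepsilon=1/N_n$.

*Step 1: the triangular system.* Identify $x\in\mathbb R^n$ with the polynomial $x(z)=\sum_{a=1}^nx_az^{a-1}$. Let $u_j(x)$ be its divided difference at the nodes $1/b_1,\dots,1/b_j$. Then $u_j=x_j+\sum_{a>j}\lambda_{ja}x_a$, where $\lambda_{ja}$ is the complete symmetric polynomial of degree $a-j$ in these nodes. Hence $N_j\lambda_{ja}\in\mathbb Z$. Since $\sum_i1/b_i\le\frac14$,
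$$\sum_{a>j}\lambda_{ja}\le\prod_i(1-1/b_i)^{-1}-1\le\tfrac13 .$$

*Step 2: integer forms that are small on a subspace.* Fix $2\le j\le n$. The space $V=\{x;\ u_1=\dots=u_{j-1}=0\}$ consists of the polynomials
$$x(z)=w(z)\prod_{i<j}(1-b_iz),\qquad\deg w\le n-j .$$
For $x\in\mathbb R^n$, let $t_0(x),\dots,t_{n-j}(x)$ be the first Taylor coefficients at $0$ of $x(z)/\prod_{i<j}(1-b_iz)$. These are integer linear forms. On $V$ they are the coefficients of $w$. So, together with $u_1,\dots,u_{j-1}$, they form a basis of the linear forms in $x$.

Multiplication by $1-b_iz$ multiplies the maximum norm of the coefficients of a polynomial by at least $b_i-1$. Thus $|t_l(x)|\le b_{j-1}^{-1/2}\|x\|$ on $V$. By the Hahn–Banach theorem there are real linear forms $\tilde t_l$ with
$$t_l-\tilde t_l\in\operatorname{span}(u_1,\dots,u_{j-1}),\qquad H(\tilde t_l)\le b_{j-1}^{-1/2}.\tag{3.7}$$

*Step 3: rounding.* Let $\mathcal S$ be the space of real forms of degree $K$ in $x$, normed by the height. Its dimension $\Delta$ is at most $(K+1)^n$. Let $I_j$ be the intersection of $\mathcal S$ with the ideal $(u_1,\dots,u_j)^R$, so that $I_0=\{0\}$ and $I_n=\mathcal S$. We claim that, for $2\le j\le n$,
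$$\text{every }\phi\in I_j\text{ is within distance }1\text{ of }N_j\,(I_j\cap\mathbb Z[x])+I_{j-1}.\tag{3.8}$$

For $0\le i\le R$, let $J_i\subset\mathcal S$ be spanned by the multiples of the products $u^\alpha u_j^{R-|\alpha|}$, where $u^\alpha$ is a monomial in $u_1,\dots,u_{j-1}$ and $i\le|\alpha|\le R$. Then
$$I_j=J_0\supset J_1\supset\dots\supset J_R=I_{j-1}.$$
Let $i<R$ and $|\alpha|=i$. A multiple in $\mathcal S$ of $u^\alpha u_j^{R-i}u_l$ with $1\le l<j$ belongs to $J_{i+1}$. Hence $J_i$ is spanned modulo $J_{i+1}$ by the integer forms
$$N_j^R\,u^\alpha u_j^{R-i}\,t^\beta,\qquad|\alpha|=i,\quad|\beta|=K-R .$$
For the same reason, replacing $t$ by $\tilde t$ changes such a form by an element of $J_{i+1}$. By (3.7), its distance to $J_{i+1}$ is at most $(2N_j)^Rb_{j-1}^{-(K-R)/2}$.

Choose a basis of each $J_i/J_{i+1}$ among these forms. Round the coordinates of $\phi$ in $J_0/J_1$ to multiples of $N_j$ and subtract the resulting integer form. Replace the remainder by a nearest element of $J_1$, and repeat until $J_R$ is reached. At most $\Delta$ coordinates are rounded. Since $N_j=b_{j-1}^{n\kappa}$, the total error is at most
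$$\Delta(2N_j)^{R+1}b_{j-1}^{-(K-R)/2}\le(K+1)^n\,b_{j-1}^{2n\kappa R-4n\kappa R}\le\Big(\frac{10n\kappa R+1}{64^{\kappa R}}\Big)^n\le1 .$$
This proves (3.8).

The space $I_1$ has a basis of integer forms $(N_1u_1)^Rx^\beta$, each of height at most $(2N_1)^R$. So (3.8) also holds for $j=1$, with distance $\Delta(2N_1)^{R+1}$ in place of $1$. Put
$$M=n+\Delta(2N_1)^{R+1}.$$
By induction on $j$,
$$\text{every }\phi\in I_j\text{ is within distance }M\text{ of a sum }\sum_{i\le j}N_i\phi_i\text{ with }\phi_i\in I_i\cap\mathbb Z[x].\tag{3.9}$$

*Step 4: the approximants.* Apply (3.9) with $j=n$ to $2M\sum_{a=1}^nx_a^K$. With the forms $\phi_i$ so obtained, set
$$D=2Mx_0^K+\sum_{i=1}^nN_i\phi_i .$$
Since $K$ is even, $D(X)\ge M\|X\|^K$. Also $H(D)\le(2n+3)M$.

Let $1\le j\le n$, $|\lambda|\le1$ and $N_j\lambda\in\mathbb Z$. The form $\lambda\sum_{i<j}N_i\phi_i$ belongs to $I_{j-1}$. By (3.9) it is within distance $M$ of an integer form $\psi\in I_{j-1}$, with $\psi=0$ if $j=1$. Then
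$$P=\psi+\sum_{i\ge j}\lambda N_i\phi_i$$
is an integer form, and
$$P-\lambda D=\Big(\psi-\lambda\sum_{i<j}N_i\phi_i\Big)-2\lambda Mx_0^K .$$
This difference lies in the ideal $(u_0,\dots,u_{j-1})^R$, so $P/D$ satisfies (A2). Its height is at most $3M$, so $H(P)\le(2n+6)M$. Lemma 2.2 i) with $A=2n+6$ gives (A1) with $B\le\kappa^{n^c}$.

This construction applies to each $\lambda_{ja}$, and to $\varepsilon$ with $j=n$. Finally $N_1=b^n$, so $(2n+6)M\le(b\kappa)^{n^c}$. □

The forms just obtained may have many monomials. The following explicit construction gives a smaller gain but uses few monomials.

**Proposition 3.5.** *Let $\nu\ge1$ and $n=2^\nu$. There is a constant $C$, depending only on $\nu$, such that for every even $k>R$ the hypotheses of Proposition 3.3 hold for some triangular system and some $\varepsilon\le4^{-k^\nu}$, with*
$$K\le Ck,\qquad H\le k^C,\qquad B\le k^C,\qquad s\le C .$$

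*Proof.* Let $\psi(t)=t/(1+t^2)$, so that $|\psi|\le\frac12$. Put
$$\theta_1=\tfrac14,\qquad\theta_{l+1}=\psi(\theta_l^k),\qquad\varepsilon=\theta_{\nu+1}.$$
Then $0<\varepsilon\le4^{-k^\nu}$.

Let $n_l=n-n/2^l$ for $0\le l\le\nu$. For $n_{l-1}<j\le n_l$, put $j^*=j+n/2^l$ and
$$u_j=x_j-\theta_lx_{j^*}.$$
With $u_0=x_0$ and $u_n=x_n$, this is a triangular system. The map $j\mapsto j^*$ is a bijection from $\{n_{l-1}+1,\dots,n_l\}$ onto $\{n_l+1,\dots,n\}$.

It suffices to construct approximants $\Theta_l$ of $\theta_l$ along $Y_{n_{l-1}+1}$ for $1\le l\le\nu+1$. We do this by induction, keeping $|\Theta_l|\le\frac12$ everywhere. Take $\Theta_1=\frac14$. Given $\Theta_1,\dots,\Theta_l$, put $U_j=x_j-\Theta_ix_{j^*}$ for $n_{i-1}<j\le n_i$ and $i\le l$. Define
$$P_l=\sum_{n_{l-1}<j\le n_l}\ \sum_{i=0}^{R-1}\binom ki x_j^{k-i}(-U_j)^i,\qquad D_l=x_0^k+\sum_{a>n_l}x_a^k+\sum_{j=1}^{n_l}x_j^{k-R}U_j^R,$$
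and $\Theta_{l+1}=\psi(P_l/D_l)$.

Since $k$ and $R$ are even, all terms of $D_l$ are nonnegative. If $\|X\|=1$ and $|x_j|=1$ with $1\le j\le n_l$, then $|U_j|\ge\frac12$. It follows that $D_l\ge2^{-R}$ on $\{\|X\|=1\}$.

The functions $x_0,U_1,\dots,U_{n_l}$ vanish on $Y_{n_l+1}$. Expanding $(\Theta_lx_{j^*})^k=(x_j-U_j)^k$, we see that $P_l-\Theta_l^kD_l$ vanishes to order $R$ there. So does $\Theta_l-\theta_l$. Hence the same holds for $P_l/D_l-\theta_l^k$ and for $\Theta_{l+1}-\theta_{l+1}$, which is (A2).

On $\{\|X\|=1\}$, the derivatives of order at most $R$ of a monomial of degree at most $k$ are bounded by $k^R$. With the lower bound on $D_l$, induction gives (A1) with $B\le k^C$.

Finally, each $\Theta_l$ is built from monomials of degree at most $k$ and integers of size at most $k^R$, by a number of arithmetic operations depending only on $\nu$. All the divisors are positive outside the origin. Passing to a common denominator gives the bounds on $K$, $H$ and $s$. □

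## 4. SOLUTION BOUNDS AND VARIATIONAL INEQUALITIES

4.1. **Pseudoconvex Programming.** Consider the unconstrained program
$$\text{minimize }f(x)=p(x)/q(x),\quad x\in\mathbb R^n,\tag{4.1}$$
where $p,q\in\mathbb Z[x]$ and $q>0$ on $\mathbb R^n$. We associate with it the polynomial map $F=q\nabla p-p\nabla q$.

**Theorem 4.1.** *There is an absolute constant $c$ such that, for all integers $n\ge2$, $\kappa\ge2$ and $b\ge8$, some program (4.1) has the following properties.*

**i)** *$p$, $q$ and $F$ have degree at most $n^c\kappa$ and height at most $(b\kappa^\kappa)^{n^c}$.*

**ii)** *$e^f$ is strictly convex, $f$ is pseudoconvex and $F$ is pseudomonotone on $\mathbb R^n$. The program has a unique solution, which is the unique Minty equilibrium of $F$.*

**iii)** *Every $x$ with $f(x)\le\min f+1$ satisfies $\|x\|\ge b^{\kappa^{n-1}}$.*

*Proof.* Combine Propositions 3.3 and 3.4 with Lemma 2.1. The bound for $H(F)$ follows from $H(F)\le(\deg p+\deg q)H(p)H(q)$. For **iii)**, put $\beta=b^{\kappa^{n-1}}\ge64$. Then $1/(4\varepsilon)-4=\beta^n/4-4\ge\beta$. □

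Taking $\kappa=2$ and $b=8$, we obtain Khachiyan's phenomenon without any constraint.

**Corollary 4.2.** *For every $n\ge2$ there is a pseudoconvex program (4.1) whose degree and coefficient bit lengths are at most $n^c$, and whose unique solution has norm at least $2^{2^n}$. The same holds for the Minty inequality (D) of a pseudomonotone polynomial map on $\mathbb R^n$.*

This corollary does not bound the number of monomials polynomially, so it is not a statement about input length. In [11], a polynomial is given by its nonzero coefficients in binary and its exponents in unary. The next theorem concerns that encoding.

**Theorem 4.3.** *Let $\nu\ge1$ and $n=2^\nu$. There is a constant $C$, depending only on $\nu$, such that for every even $k>R$ some program (4.1) satisfies assertion ii) of Theorem 4.1 and the following.*

**i)** *$p$, $q$ and $F$ have at most $C$ monomials, degree at most $Ck$ and height at most $k^{Ck}$.*

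**ii)** *Every $x$ with $f(x)\le\min f+1$ satisfies $\|x\|\ge2^{k^\nu}$.*

*Consequently, for solvable pseudoconvex programs (4.1) of arbitrary dimension and degree, the logarithm of the norm of the smallest solution is not bounded by any polynomial in the sparse input length. In this encoding, no polynomial-time algorithm can always write down in binary a point $x$ with $f(x)\le\min f+1$.*

*Proof.* The existence follows from Propositions 3.3 and 3.5 and Lemma 2.1, since $4^{k^\nu}/4-4\ge2^{k^\nu}$. For fixed $\nu$ the input length is $O(k\log k)$, while each point in **ii)** needs at least $k^\nu$ bits. Given a polynomial, choose $\nu$ larger than its degree and let $k\to\infty$. □

Thus Theorem 1.1 and Corollary 1.2 of [11] both fail for rational functions with a strictly convex exponential, when the degree is unbounded.

4.2. **Pseudomonotone and Monotone Variational Inequalities.** Consider the nonzero pseudomonotone maps $F\in\mathbb Z[x]^n$ of degree at most $d$ for which (D) is solvable. Let $\gamma(n,d)$ be the infimum of the numbers $\gamma\ge0$ such that, for some constant $C$ independent of $F$, every such map has a Minty equilibrium with
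$$\|\bar x\|\le C\,H(F)^\gamma .$$

**Theorem 4.4.** *There is an absolute constant $c$ such that, for $n\ge2$ and $d\ge n^c$,*
$$(d/n^c)^{n-1}\le\gamma(n,d)\le n(d+1)^{n-1}.$$
*In particular, for fixed $n$, the exponent $\gamma(n,d)$ has exact order $d^{n-1}$ as $d\to\infty$.*

*Proof.* Let $c_0$ be the constant of Theorem 4.1. Take $c=2c_0+1$ and $\kappa=\lfloor d/n^{c_0}\rfloor\ge2$. Letting $b\to\infty$ in that theorem, we get
$$\gamma(n,d)\ge\kappa^{n-1}/n^{c_0}\ge(d/n^c)^{n-1}.$$

For the upper bound we perturb the resultant, as in [6]. Let $x^*$ satisfy (D). Let $k\in\{d,d+1\}$ be odd, and put $\varphi(x)=\sum_ix_i^{k+1}/(k+1)$. For $t>0$, (D) and the convexity of $\varphi$ give
$$\langle F(x)+t\nabla\varphi(x),x-x^*\rangle\ge t\big(\varphi(x)-\varphi(x^*)\big).$$
The right side is positive for large $|x|$. By Brouwer's theorem, $F+t\nabla\varphi$ has a zero $x(t)$, and $\varphi(x(t))\le\varphi(x^*)$. Along a sequence $t\downarrow0$, these points converge to a zero $\bar x$ of $F$. This point is a Minty equilibrium.

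We recall two properties of the resultant of $n+1$ forms in $n+1$ variables [7, Chapter 3]. It is an integer polynomial in their coefficients which vanishes exactly when they have a common nonzero complex root. It is homogeneous in the coefficients of each form, of degree equal to the product of the degrees of the others.

Fix $j$. Let $\mathcal R(t,z)\in\mathbb Z[t,z]$ be the resultant of the forms
$$x_0^kF_i(x/x_0)+tx_i^k\quad(1\le i\le n)\qquad\text{and}\qquad x_j-zx_0 .$$
Its coefficients are bounded by $C(n,d)H(F)^{nk^{n-1}}$. The coefficient of $t^{nk^{n-1}}$ is the resultant of $x_1^k,\dots,x_n^k,x_j-zx_0$, which is nonzero for $z\ne0$. Hence
$$\mathcal R(t,z)=t^a\big(\mathcal R_0(z)+t\,\mathcal R_1(t,z)\big)$$
for some $a\ge0$ and some nonzero $\mathcal R_0\in\mathbb Z[z]$. Since $\mathcal R(t,x_j(t))=0$, passing to the limit gives $\mathcal R_0(\bar x_j)=0$. Cauchy's bound for the roots yields
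$$|\bar x_j|\le1+C(n,d)H(F)^{nk^{n-1}}. \qquad\square$$

We finish by checking that monotone maps behave differently. The argument adapts to maps that need not be gradients the splitting into linear and strongly convex directions used in [11], which rests on a lemma of [1].

**Proposition 4.5.** *Let $F\in\mathbb Z[x]^n$ be monotone on $\mathbb R^n$, of degree at most $d$ and height at most $2^L$, where $d,L\ge1$. If (D) is solvable, it has a solution of norm at most $2^{(ndL)^c}$.*

*Proof.* Call a quantity *moderate* if it is bounded by $2^{(ndL)^c}$ for some absolute constant $c$. Let $J(x)$ be the Jacobian matrix of $F$. The matrix $S(x)=J(x)+J(x)^{\mathsf T}$ is positive semidefinite. The subspace $U=\bigcap_x\ker S(x)$ is the kernel of an integer matrix with moderate entries, so it has a moderate integer basis.

Let $w\in U$ and $\phi=\langle F,w\rangle$. Then $\nabla\phi(x)=-J(x)w$ and $\langle\nabla\phi,w\rangle=0$. So $\nabla\phi$ is constant along $w$, and
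$$F(x+tw)=F(x)-t\nabla\phi(x).$$
It follows that $S(x+tw)=S(x)-2t\nabla^2\phi(x)$. This matrix is positive semidefinite for all real $t$, so $\phi$ is affine. Therefore, for $w\in U$,
$$F(x+w)=F(x)+J(0)w,\qquad\langle F(x),w\rangle=\langle F(0)+J(0)x,w\rangle.\tag{4.2}$$

Let $F(\bar x)=0$, and let $\bar y$ be the projection of $\bar x$ on $U^\perp$. By (4.2), the condition $F(a)\in U^\perp$ is a linear system in $a$, and $\bar x$ solves it. By Cramer's rule it has a rational solution $a$ with moderate numerators and denominators.

Let $\bar F$ and $\bar S$ be the means of $F$ and $S$ over the cube $a+[-1,1]^n$. Then $\bar F\in U^\perp$ by (4.2). The matrix $\bar S$ is positive semidefinite with kernel $U$, and its entries are rational with moderate numerators and denominators. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial. Hence these eigenvalues have moderate inverses.

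For $y$ in the cube, put $z=\bar x-y$ and $\pi(t)=\langle S(y+tz)z,z\rangle\ge0$. Markov's inequality $\max_{[0,1]}|\pi'|\le2d^2\max_{[0,1]}|\pi|$ implies $\pi(0)\le4d^2\int_0^1\pi$. Thus
$$\tfrac12\langle S(y)\bar x,\bar x\rangle-\langle S(y)y,y\rangle\le\pi(0)\le-8d^2\langle F(y),\bar x-y\rangle .$$
Averaging over the cube gives $\langle\bar S\bar y,\bar y\rangle\le A(1+|\bar y|)$ with $A$ moderate. So $\bar y$ and $F(\bar y)$ are moderate.

The linear system $J(0)w=-F(\bar y)$, $w\in U$, has the solution $\bar x-\bar y$. By Cramer's rule it also has a moderate solution $w$. By (4.2), $\bar y+w$ is a moderate zero of $F$. □
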